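# The exact rate of uniform convergence of adaptive graph-based regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothness functional of a degree-normalized neighborhood graph approximates a weighted Dirichlet energy on the data manifold. We determine the order of the approximation error, uniformly over a ball of α-Hölder functions, in terms of the sample size and the bandwidth. The upper bound holds for every α > 1 and every normalization, with or without boundary. A matching lower bound holds except for at most two normalizations and, in even dimension, a logarithm at one value of α. For α ≥ 2 on a closed manifold of dimension m ≥ 3, the degree-normalized functional converges almost surely at rate $n^{-2/(m+2)}$. Without normalization, the best graph can have a vanishing average degree. For rough functions and densities we also prove minimax optimality.

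## 1 Introduction

A learning algorithm evaluates its regularizer at a function that depends on the data. The continuum limit of a graph regularizer should therefore be controlled uniformly over a function class. Following the single-function result of [2], Hein [12, Theorem 6] did this for the weights of Coifman and Lafon [7] on a compact $m$-dimensional submanifold. For α-Hölder balls with $\alpha\ge3$ he obtained the rate $n^{-\alpha/(2\alpha+2m+m^2+m\alpha)}$.

Later work gives better rates for related quantities. Let $h$ be the bandwidth. The graph Laplacian converges uniformly over $C^3$ balls at rate $n^{-1/(m+4)}$ up to logarithms [11]. For one smooth function on a closed manifold, [5, 6] bound the error of the energy by $h^2+(\log n/(nh^m))^{1/2}$, which gives $n^{-2/(m+4)}$ up to logarithms. Multiscale estimates in a dual Sobolev norm yield this rate for eigenpairs [10], and [8] removes the logarithms. Linear expansions of eigenvalues appear in [15, 1]. For one function and no degree normalization, Hoeffding's variance formula [13] gives the fluctuations exactly. The difficulty lies in the supremum and in the random degrees.

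In this paper we find the true order of the error in Hein's theorem. First, we weaken $\alpha\ge3$ to the necessary condition $\alpha>1$, and we allow Hölder densities and discontinuous kernels. Second, we show that the usual term $(nh^m)^{-1/2}$ is absent, even uniformly. The random degrees cost $(nh^m)^{-1}$ instead, so our uniform rate is faster than the single-function rate of [6]. Third, we prove matching lower bounds at each bandwidth. For the unnormalized graph these extend down to graphs with a bounded number of edges. We know of no earlier lower bound for this uniform error.

Several ingredients have precedents. Piecewise Taylor approximation and summation over scales go back to [14, 9], and multiscale arguments for graph Laplacians are used in [10, 8]. Invariance of the geodesic flow is used for nonlocal energies in [3], and their Hessian correction in Euclidean space is studied in [4]. Our minimax construction follows those for adversarial losses [17, 18].

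## 2 The graph regularizer and its continuous limit

We first recall the two functionals and then describe the result.

### 2.1 The smoothness functional of a neighborhood graph

Let $X_1,\dots,X_n$ be i.i.d. from a measure $P$ with density $p$ on an $m$-dimensional submanifold $M\subset\mathbb R^d$. For a kernel $k$ put
$$k_h(x,y)=h^{-m}k(|x-y|^2/h^2),\qquad d_i=\frac1n\sum_{j\ne i}k_h(X_i,X_j).$$
For $\lambda\in\mathbb R$, the functional of [12] is
$$S_{\lambda,h,n}(f)=\frac1{2n(n-1)h^2}\sum_{i\ne j}\frac{k_h(X_i,X_j)}{(d_id_j)^\lambda}\big(f(X_i)-f(X_j)\big)^2,$$
where pairs with $k_h(X_i,X_j)=0$ are omitted.

### 2.2 The limit and the size of the error

For $z\in\mathbb R^m$ let $K(z)=k(|z|^2)$, and put $C_1=\int K$ and $C_2=\int K(z)z_1^2\,dz$. The limit functional is $c_\lambda S_\gamma$, where
$$S_\gamma(f)=\int_M|\nabla f|^2p^\gamma\,dV,\qquad\gamma=2-2\lambda,\qquad c_\lambda=\frac{C_2}{2C_1^{2\lambda}}.$$
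(The constant is printed with $C_1^\lambda$ in [12]. Each of the two degrees contributes such a factor.)

Throughout, $\beta=\alpha-1>0$ and $\theta=\min\{\beta,1\}$. We set $\kappa=2\theta$ if $\partial M=\emptyset$, and $\kappa=\min\{2\theta,1\}$ otherwise. Further,
$$N=nh^m,\qquad n_*=\min\{n,n^2h^m\},\qquad\delta_*=\max\{h,n_*^{-1/m}\},$$
$$v=n_*^{-1/2}\cdot\begin{cases}1,&\beta>m/2,\\ \log(1/\delta_*),&\beta=m/2,\\ \delta_*^{\beta-m/2},&\beta<m/2.\end{cases}$$
If $N\ge1$, then $n_*=n$ and $\delta_*=h$. If $N<1$, then $\delta_*=n_*^{-1/m}$.

**Sketch of main result.** *Let $n^2h^m\gtrsim1$ if $\lambda=0$, and $nh^m\gtrsim\log n$ otherwise. The uniform error over the Hölder ball of radius $s$ is at most of order*
$$s^2\Big(h^\kappa+\frac{\mathbf 1_{\lambda\ne0}}{nh^m}+\mathbf 1_{\lambda\ne1}\,v\Big).$$
*Apart from the exceptions stated in Theorem 4, this is its exact order.*

The three terms come from smoothing, from the random degrees, and from sampling fluctuations. For $\lambda=1$ the normalization cancels these fluctuations to first order. For example, if $\alpha=3$ and $m\ge5$, the best bandwidths give the following rates.

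| | bound of [12] | $\lambda\ne0$ | $\lambda=0$ |
|---|---|---|---|
| $\partial M=\emptyset$ | $n^{-3/((m+2)(m+3))}$ | $n^{-2/(m+2)}$ | $n^{-2/m}$ |
| $\partial M\ne\emptyset$ | $n^{-3/((m+2)(m+3))}$ | $n^{-1/(m+1)}$ | $n^{-4/(3m)}$ |

## 3 Hölder functions on compact manifolds with boundary

This section provides two tools, one to bound a supremum from above and one to bound it from below. The letters $c,C$ denote positive constants that may change between occurrences.

### 3.1 Geometric preliminaries

Let $M$ be smooth and compact. We use the following standard facts.

- For $x\in M$ and $\delta\le2$, $\operatorname{vol}(M\cap B(x,\delta))\asymp\delta^m$.
- The $t$-neighborhood of $\partial M$ has volume $O(t)$.
- Sufficiently close points satisfy $|x-y|\le d_M(x,y)\le2|x-y|$.
- In normal coordinates, $\exp_xw-x=w+O(|w|^2)$, $|\exp_xw-x|\ge|w|(1-C|w|^2)$, and $dV=(1+O(|w|^2))\,dw$.

Let $\mathcal Q(\delta)$ be the Voronoi partition of $M$ generated by a maximal $\delta/2$-separated set. It has $O(\delta^{-m})$ cells, each of diameter at most $\delta$. A ball of radius $O(\delta)$ meets $O(1)$ cells, and $O(\delta^{1-m})$ cells lie within distance $O(\delta)$ of $\partial M$.

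### 3.2 Suprema over Hölder balls

Let $\underline\alpha$ be the largest integer strictly below $\alpha$. We write $\|f\|_\alpha$ for the infimum of the $C^{\underline\alpha,\alpha-\underline\alpha}(\mathbb R^d)$ norms of the extensions of $f$. By a partition of unity and extension across the boundary, this norm is equivalent to the usual one defined in charts. Its ball of radius $s$ is $\mathcal F_\alpha(s)$. An unqualified $\sup_f$ runs over $\mathcal F_\alpha(1)$.

**Lemma 1.** *Let $Y$ be a random linear functional on the bounded measurable functions on a disjoint union $T_1\cup\dots\cup T_J$. Suppose that $\mathbb E|Y(\phi)|\le\sigma$ whenever $|\phi|\le\mathbf 1_{T_j}$ for some $j$. Let $\Phi$ be a class whose restrictions to $T_j$ are bounded by $\eta_j$ and span a space of dimension at most $D$. Then*
$$\mathbb E\sup_{\phi\in\Phi}|Y(\phi)|\le D\sigma\sum_j\eta_j .$$

**Proof:** By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Choose such a basis $(\phi_{j,l})_l$ on each $T_j$ for the supremum norm. Then $|Y(\phi)|\le\sum_j\eta_j\sum_l|Y(\phi_{j,l})|$ for all $\phi\in\Phi$. □

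For the lower bounds fix a chart $y$ in the interior of $M$, a closed cube in this chart, and a smooth $f_0$ equal to $y_1$ on the cube. For small $\delta$ choose a family $\mathcal B(\delta)$ of at least $c\delta^{-m}$ disjoint coordinate balls of radius $2\delta$ in the cube. For $Q\in\mathcal B(\delta)$ with center $y_Q$, let $Q'$ be the concentric ball of radius $\delta/2$. Put
$$\varphi_Q=\delta\,\varphi((y-y_Q)/\delta),$$
where $\varphi$ is smooth, is supported in the unit ball, and equals $y_1$ on the ball of radius $1/2$. Then
$$|\nabla\varphi_Q|\le C,\qquad\|\varphi_Q\|_{1+\theta}\le C\delta^{-\theta},\qquad\langle\nabla f_0,\nabla\varphi_Q\rangle\ge c\ \text{ on }Q'.\tag{1}$$

**Lemma 2.** *Every symmetric bilinear form $Y$ satisfies*
$$\sup_f|Y(f,f)|\ge c\,\delta^\beta\sum_{Q\in\mathcal B(\delta)}|Y(f_0,\varphi_Q)|.$$
*If $\alpha$ is not an integer, the right side may be summed over any finite set of small dyadic $\delta$, with $c$ independent of the set.*

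**Proof:** For any signs, $g_\delta=\delta^\beta\sum_Q\pm\varphi_Q$ has derivatives of order $l$ bounded by $C\delta^{\alpha-l}$. Hence $\|g_\delta\|_\alpha\le C$. Over distance $t$, its derivatives of order $\underline\alpha$ vary by at most $C\delta^{\alpha-\underline\alpha}\min\{1,t/\delta\}$. For noninteger $\alpha$ the dyadic sum of these bounds is $O(t^{\alpha-\underline\alpha})$, so also $\|\sum_\delta g_\delta\|_\alpha\le C$. Now take the signs of $Y(f_0,\varphi_Q)$ and use
$$4Y(f_0,g)=Y(f_0+g,f_0+g)-Y(f_0-g,f_0-g).\qquad\square$$

## 4 The order of the uniform error

### 4.1 Assumptions

**Assumption 1.**

- *$M\subset\mathbb R^d$ is a smooth compact submanifold whose boundary may be empty.*
- *$p$ is strictly positive and $\theta$-Hölder.*
- *$k:[0,\infty)\to[0,\infty)$ is non-increasing, positive near $0$, and zero on $(R^2,\infty)$.*

These conditions are weaker than those of [12]. We exclude loops by summing over $i\ne j$, so the value $k(0)$ is almost surely irrelevant.

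We call $(n,h)$ *admissible* if $n\geq 3$, $h\le h_0$, and
$$n^2h^m\ge A_0\quad(\lambda=0),\qquad nh^m\ge A_0\log n\quad(\lambda\ne0).$$
Here $h_0$ is a sufficiently small constant and $A_0$ a sufficiently large one. All pairs below are admissible. Constants depend on $M,k,\alpha,\lambda,p$. In upper bounds they depend on $p$ only through its minimum and its $\theta$-Hölder norm. We abbreviate $\epsilon=\mathbf 1_{\lambda\ne0}/N$.

Let $M_j=\{x:d_M(x,\partial M)>2jRh\}$, with $M_j=M$ if there is no boundary. For $x\in M_1$ and $|z|\le 2R$, monotonicity gives
$$K(z)\le h^mk_h(x,\exp_xhz)\le K((1-Ch^2)z).$$
The integrals of the outer terms differ by $O(h^2)$. Hence
$$\int k_h(x,y)u(y)\,dV(y)=\int_{T_xM}K(z)u(\exp_xhz)\,dz+O\Big(h^2\sup_{d_M(x,y)\le2Rh}|u(y)|\Big).\tag{2}$$

The function $p_h(x)=\int k_h(x,y)\,dP(y)$ satisfies $0<D_1\le p_h\le D_2$ on $M$, and $p_h=C_1p+O(h^\theta)$ on $M_1$. Let $\Omega$ be the event that all $d_i$ lie in $[D_1/2,2D_2]$. Bernstein's inequality, conditionally on $X_i$, gives
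$$\mathbb P(\Omega^c)\le2ne^{-cN}\le n^{-3}\qquad\text{if }N\ge A_0\log n.\tag{3}$$

For $\lambda\ne0$, fix a smooth $G\ge0$ with compact support that equals $t^{-\lambda}$ on $[D_1/2,2D_2]$. For $\lambda=0$ let $G\equiv1$. Put
$$w_{ij}=k_h(X_i,X_j)G(d_i)G(d_j),\qquad\bar w(x,y)=\frac{k_h(x,y)}{(p_h(x)p_h(y))^\lambda}.$$
For a function $\phi$ on $\mathcal T=\{(x,y)\in M^2:|x-y|\le Rh\}$ define
$$\mu_n\phi=\frac{\sum_{i\ne j}w_{ij}\phi(X_i,X_j)}{2n(n-1)},\qquad\bar\mu\phi=\frac12\iint\phi\,\bar w\,dP\,dP,\qquad Z=\mu_n-\mathbb E\mu_n .$$
Note that $\mathbb E\mu_n1\le C$. Finally let
$$\Gamma(f,g)(x,y)=h^{-2}(f(y)-f(x))(g(y)-g(x)),\qquad\Gamma(f)=\Gamma(f,f).$$
Then $S_{\lambda,h,n}(f)=\mu_n\Gamma(f)$ on $\Omega$, and everywhere if $\lambda=0$.

The linear part of $Z$ will be described by the operators
$$A\phi(x)=\frac12\int(\phi(x,y)+\phi(y,x))\,\bar w(x,y)\,dP(y),$$
$$\ell\phi(x)=A\phi(x)-\lambda\int\frac{k_h(x,y)}{p_h(y)}A\phi(y)\,dP(y).$$
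Both are bounded in the supremum norm, uniformly in $h$. Put $\eta=h^\theta\|f\|_{1+\theta}\|g\|_{1+\theta}$. From (2) and the radial symmetry of $K$ we obtain
$$\int\bar w(x,y)\frac{y-x}h\,dP(y)=O(h^\theta),\qquad A\Gamma(f,g)=2c_\lambda p^{\gamma-1}\langle\nabla f,\nabla g\rangle+O(\eta)\quad\text{on }M_2.\tag{4}$$
Since $\int k_h(x,y)p_h(y)^{-1}dP(y)=1+O(h^\theta)$ on $M_2$, it follows that
$$\ell\Gamma(f,g)=\gamma\,c_\lambda p^{\gamma-1}\langle\nabla f,\nabla g\rangle+O(\eta)\quad\text{on }M_3.\tag{5}$$

The lower bounds involve two coefficients. With $q(t)=C_1^{-1}\int_{z_m>-t}K$, they are
$$a(\lambda)=\int K(z)z_1^2\big[(\lambda+1)\|K\|_2^2+\lambda(K*K)(z)-2C_1K(z)\big]dz,$$
$$b(\lambda)=\int_0^{4R}\Big[\int_{z_m>-t}\frac{K(z)z_m^2}{(q(t)q(t+z_m))^\lambda}\,dz-C_2\Big]dt .$$

**Assumption 2 (for lower bounds only).** *If $\lambda\ne0$, then $a(\lambda)\ne0$. If $\partial M\ne\emptyset$, then $b(\lambda)\ne0$ and $p\in C^2(M)$.*

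The function $a$ is affine with positive slope. The function $b$ is strictly increasing, because $1/2\le q\le1$ on $[0,\infty)$ and $q<1$ near $0$. Thus at most two values of $\lambda$ are excluded, and they depend only on $k$ and $m$. Since $b(0)<0$, the value $\lambda=0$ is never excluded.

### 4.2 Results and proofs

We treat the bias first and the fluctuations second. Theorem 4 combines them.

**Proposition 1.** *Let $L=\|\nabla f\|_\infty$ and $H=\|f\|_{1+\theta}$. Then*
$$\bar\mu\Gamma(f)-c_\lambda S_\gamma(f)=-V_h(f)+O\big(LHh^{2\theta}+\mathbf 1_{\partial M\ne\emptyset}L^2h\big),$$
*where $0\le V_h(f)\le CH^2h^{2\theta}$. For smooth $f$,*
$$\liminf_{h\to0}h^{-2}V_h(f)\ge c\int|\nabla^2f|^2dV.$$

**Proof:** Suppose first that $\partial M=\emptyset$. For $\xi=(x,z)\in TM$ let $x_t=\exp_x(thz)$ and $\xi_t=(x_t,\dot x_t/h)$. By Liouville's theorem the measure $d\pi=K(z)\,dz\,dV(x)$ is invariant under $\xi\mapsto\xi_t$. It is therefore invariant under the involution $\xi\mapsto(x_t,-\dot x_t/h)$. For functions $\Phi,\Psi$ that are even in $z$, this gives
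$$\int\Phi(\xi)\big(\Psi(\xi_t)-\Psi(\xi)\big)d\pi=-\frac12\int\big(\Phi(\xi_t)-\Phi(\xi)\big)\big(\Psi(\xi_t)-\Psi(\xi)\big)d\pi.\tag{6}$$

Put $F(\xi)=\langle\nabla f(x),z\rangle$, $F_t=F(\xi_t)$ and $u=p\,(C_1/p_h)^\lambda$. Since $u=p^{1-\lambda}+O(h^\theta)$, for $|t|\le1$ we have
$$F_t-F=O(Hh^\theta),\qquad u(x_t)-u(x)=O(h^\theta).$$
By (2),
$$2C_1^{2\lambda}\bar\mu\Gamma(f)=\int\Big(\int_0^1F_t\,dt\Big)^2u(x_0)u(x_1)\,d\pi+O(L^2h^2).$$
Write $(\int_0^1F_t\,dt)^2=\int_0^1F_t^2\,dt-\frac12\int_0^1\!\int_0^1(F_t-F_{t'})^2dt\,dt'$, and set
$$V_h(f)=\frac1{4C_1^{2\lambda}}\int\int_0^1\!\!\int_0^1(F_t-F_{t'})^2\,dt\,dt'\;u(x_0)u(x_1)\,d\pi .$$
The upper bound on $V_h$ is immediate. For smooth $f$ we have $F_t-F_{t'}=(t-t')h\nabla^2f(z,z)+o(h)$. This gives the lower bound, because $\int K(z)B(z,z)^2dz\ge c|B|^2$ for symmetric forms $B$.

For the remaining term, invariance gives
$$\int F_t^2u(x_0)u(x_1)\,d\pi=\int F^2u(x_{-t})u(x_{1-t})\,d\pi.$$
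Expand both factors $u$ about $u(x)$. The product of the two increments is $O(h^{2\theta})$. To the two linear terms apply (6) with $\Phi=F^2u$ and $\Psi=u$. The result is
$$C_2\int|\nabla f|^2u^2\,dV+O(LHh^{2\theta}).$$
By (2) and Taylor's formula,
$$u(x)^2=p(x)^\gamma-\frac{2\lambda}{C_1}p(x)^{\gamma-1}\int K(z)\big(p(x_1)-p(x)\big)dz+O(h^{2\theta}).$$
By (6) with $\Phi=|\nabla f|^2p^{\gamma-1}$ and $\Psi=p$, the middle term contributes $O(LHh^{2\theta})$. This proves the claim for closed $M$.

If $\partial M\ne\emptyset$, restrict all integrals to $x\in M_2$, at a cost of $O(L^2h)$. The points $x_t$ then lie in $M_1$, so the increment bounds remain valid. Each use of invariance changes the domain by a set of $\pi$-measure $O(h)$, on which the integrand is $O(L^2)$. □

**Proposition 2.** *We have $|\mathbb E\mu_n\Gamma(f)-\bar\mu\Gamma(f)|\le C\epsilon\,\bar\mu\Gamma(f)$. For fixed smooth $f$, as $h\to0$ and $N\to\infty$,*
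$$N\big(\mathbb E\mu_n\Gamma(f)-\bar\mu\Gamma(f)\big)\to\frac{\lambda\,a(\lambda)}{2C_1^{2\lambda+2}}\int|\nabla f|^2p^{\gamma-1}dV.$$

**Proof:** For $\lambda=0$ we have $\mathbb E\mu_n=\bar\mu$. Let $\lambda\ne0$, put $e_i=d_i-p_h(X_i)$, and condition on $X_1=x$, $X_2=y$. The moment formulas for independent sums give, for $i,j\in\{1,2\}$,
$$\begin{gathered}\mathbb Ee_i=\frac{k_h(x,y)}n+O(n^{-1}),\qquad\mathbb Ee_i^4=O(N^{-2}),\\ \mathbb Ee_ie_j=\frac1n\int k_h(X_i,\cdot)k_h(X_j,\cdot)\,dP+O(n^{-1}+N^{-2}).\end{gathered}\tag{7}$$
The third derivatives of $G$ are bounded. Expanding to second order, we get
$$\mathbb E[w_{12}\mid X_1=x,X_2=y]=\bar w(x,y)\Big(1+\frac{T_h(x,y)+O(h^m+N^{-1/2})}N\Big),$$
where
$$T_h=-\lambda h^mk_h(x,y)\Big(\frac1{p_h(x)}+\frac1{p_h(y)}\Big)+\frac{\lambda(\lambda+1)}2\big(\sigma(x,x)+\sigma(y,y)\big)+\lambda^2\sigma(x,y),$$
$$\sigma(x,y)=\frac{h^m}{p_h(x)p_h(y)}\int k_h(x,\cdot)k_h(y,\cdot)\,dP .$$
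The function $T_h$ is uniformly bounded, which proves the first claim. For interior $x$ and almost every $z$,
$$T_h(x,\exp_xhz)\to\frac\lambda{C_1^2p(x)}\big[(\lambda+1)\|K\|_2^2+\lambda(K*K)(z)-2C_1K(z)\big].$$
Dominated convergence proves the second claim. □

The two biases can cancel for a particular $f$. The next theorem shows that they cannot cancel on the whole ball.

**Theorem 1 (Bias).** *The quantity $B=\sup_f|\mathbb E\mu_n\Gamma(f)-c_\lambda S_\gamma(f)|$ satisfies $B\le C(h^\kappa+\epsilon)$. Under Assumption 2, also $B\ge c(h^\kappa+\epsilon)$.*

**Proof:** The upper bound follows from Propositions 1 and 2. Under Assumption 2, the same propositions applied to $f_0$ give $\epsilon\le C(B+h^\kappa)$. It therefore suffices to prove $B\ge ch^\kappa$. We also obtain, for every smooth $f$,
$$|\bar\mu\Gamma(f)-c_\lambda S_\gamma(f)|\le\|f\|_\alpha^2B+C(B+h^\kappa)\,\bar\mu\Gamma(f).\tag{8}$$

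In an interior chart let $f_\omega=\omega^{-1}\chi(y)\sin(\omega y_1)$, where $\chi\neq0$ is a fixed smooth cutoff. For large $\omega$,
$$|\nabla f_\omega|\le C,\quad\|f_\omega\|_\alpha\le C\omega^\beta,\quad S_\gamma(f_\omega)\ge c,\quad\int|\nabla^2f_\omega|^2dV\ge c\omega^2.$$

*Case 1: $\kappa=2\beta$.* We have $\mathbb E\mu_n\Gamma(f_\omega)\le C(\omega h)^{-2}$. Taking $\omega$ to be a large constant multiple of $1/h$ gives $B\ge c\omega^{-2\beta}\ge ch^{2\beta}$.

*Case 2: $\partial M=\emptyset$ and $\beta>1$.* Here $\kappa=2$, and Proposition 1 applies to $f_\omega$ with $L\le C$ and $H\le C\omega$. For fixed $\omega$ and small $h$, (8) gives
$$(c\omega^2-C\omega)h^2\le C_\omega B+Ch^2,$$
where only $C_\omega$ depends on $\omega$. Fix $\omega$ large.

*Case 3: $\partial M\ne\emptyset$ and $\beta>1/2$.* Here $\kappa=1$. For small $\eta$ let $f=\eta\,\zeta(d_M(\cdot,\partial M)/\eta)$, where $\zeta$ is smooth, $\zeta'(0)=1$, and $\zeta=0$ on $[1,\infty)$. Then $\bar\mu\Gamma(f)\le C\eta$ for $h\le\eta$. Appendix A shows that
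$$h^{-1}\big(\bar\mu\Gamma(f)-c_\lambda S_\gamma(f)\big)\to\frac{b(\lambda)}{2C_1^{2\lambda}}\int_{\partial M}p^\gamma.\tag{9}$$
For small $h$, (8) now gives $ch\le C_\eta B+C\eta h$, where only $C_\eta$ depends on $\eta$. Fix $\eta$ small. □

We turn to the fluctuations. Write $\nu g=\frac1n\sum_ig(X_i)-\int g\,dP$. We use Hoeffding's decomposition [13] in the following form. Let $U$ be a U-statistic with symmetric kernel $W$ of order $l\le3$, and let $W_j=\mathbb E[W\mid X_1,\dots,X_j]$. Then
$$\mathbb E(U-\mathbb EU-l\,\nu W_1)^2\le C\sum_{j=2}^ln^{-j}\,\mathbb EW_j^2.\tag{10}$$
For $l=2$,
$$\operatorname{Var}U\asymp n^{-1}\operatorname{Var}W_1+n^{-2}\operatorname{Var}W.\tag{11}$$

**Proposition 3.** *Let $h\le\delta\le2$ and $|\phi|\le1$. Suppose that $\phi(x,y)=0$ unless $x$ lies in a given set of diameter $O(\delta)$. Then*
$$\mathbb E|Z\phi|\le C\big(\sqrt{\delta^m/n_*}+\epsilon\,\delta^m\big).$$
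*If $\lambda\ne0$, then moreover $\mathbb E|Z\phi-\nu(\ell\phi)|\le C\delta^m/N$.*

**Proof:** For $\lambda=0$, the kernel of $\mu_n\phi$ satisfies $\mathbb EW_1^2\le C\delta^m$ and $\mathbb EW^2\le C\delta^mh^{-m}$, so (11) applies.

Let $\lambda\ne0$. The function $\ell\phi$ is bounded and supported on a set of probability $O(\delta^m)$, so the second claim implies the first. By splitting the given set into $O((\delta/h)^m)$ pieces, we may assume $\delta=h$.

Expand $G(d_1)G(d_2)$ to first order. Then replace $d_i$ by $\frac1{n-2}\sum_{j\ge3}k_h(X_i,X_j)$ for $i=1,2$. This gives
$$w_{12}=\bar w(X_1,X_2)\Big[1+2\lambda-\frac\lambda{n-2}\sum_{j\ge3}\Big(\frac{k_h(X_1,X_j)}{p_h(X_1)}+\frac{k_h(X_2,X_j)}{p_h(X_2)}\Big)+\varrho\Big],$$
with $\mathbb E[|\varrho|\mid X_1,X_2]\le C/N$ by (7). Hence $\mu_n\phi=(1+2\lambda)U_2-\lambda U_3$, up to an error of $L^1$ norm $O(h^m/N)$. Here $U_2$ and $U_3$ are the U-statistics whose kernels are the symmetrizations of
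$$\tfrac12(\phi\bar w)(x,y)\qquad\text{and}\qquad\tfrac12(\phi\bar w)(x,y)\Big(\frac{k_h(x,x')}{p_h(x)}+\frac{k_h(y,x')}{p_h(y)}\Big).$$
For $U_2$ we have $2W_1=A\phi$. For $U_3$ we have
$$3W_1=2A\phi+\int \frac{k_h(\cdot,y)}{p_h(y)}A\phi(y)\,dP(y).$$
The combined linear part is therefore $\nu(\ell\phi)$.

In both cases $|W_j|\le Ch^{-(j-1)m}$, and $W_j$ is supported on a set of probability $O(h^{jm})$. Thus $n^{-j}\mathbb EW_j^2\le Ch^{2m}N^{-j}$, and (10) finishes the proof. □

**Theorem 2 (Fluctuations, upper bound).**
$$\mathbb E\sup_f|Z\Gamma(f)|\le C\big(h^{2\theta}+\epsilon+\mathbf 1_{\lambda\ne1}v\big).$$

**Proof:** Extend each $f\in\mathcal F_\alpha(1)$ to $\mathbb R^d$ with norm at most $2$.

*Step 1: scales above $\delta_*$.* Let $\delta_j=2^{J-j}\delta_*$ for $0\le j\le J$, where $1\le\delta_0<2$. Let $\Pi_{j,x}$ be the Taylor polynomial of $f$ of degree $\underline\alpha$ at the center of the cell of $\mathcal Q(\delta_j)$ containing $x$. Put
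$$\phi_j(x,y)=\Gamma(\Pi_{j,x})(x,y),\qquad\phi_{-1}=0.$$
For $(x,y)\in\mathcal T$, the gradient of $f-\Pi_{j,x}$ is $O(\delta_j^\beta)$ on the segment $[x,y]$, because $h\le\delta_j$. Hence $|\Gamma(f)-\phi_j|\le C\delta_j^\beta$ and $|\phi_j-\phi_{j-1}|\le C\delta_j^\beta$.

For $x$ in one cell of $\mathcal Q(\delta_j)$, the function $\phi_j-\phi_{j-1}$ is a polynomial of bounded degree in $(x,y)$ on each of $O(1)$ pieces. These pieces do not depend on $f$. Lemma 1 and Proposition 3 give
$$\mathbb E\sup_f|Z\phi_J|\le C\sum_j\delta_j^{\beta-m}\big(\sqrt{\delta_j^m/n_*}+\epsilon\delta_j^m\big)\le C(v+\epsilon).\tag{12}$$
If $N<1$, then $\lambda=0$ and the remainder $\Gamma(f)-\phi_J$ contributes at most
$$C\delta_*^\beta\,\mathbb E\mu_n1\le Cn_*^{-1/2}\delta_*^{\beta-m/2}\le Cv.$$
This proves the theorem in that case. From now on $N\ge1$, so $\delta_J=h$.

*Step 2: scales below $h$.* Put $\hat f(x)=\Pi_{J,x}(x)$ and $\rho=f-\hat f$. Then $|\rho|\le Ch^\alpha$, and
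$$\Gamma(f)-\Gamma(\hat f)=2\Gamma(f,\rho)-\Gamma(\rho)=O(h^\beta).$$
Summation by parts improves this pointwise bound. By symmetry of the weights,
$$\mu_n\Gamma(f,\rho)=-\frac1{n(n-1)h^2}\sum_i\rho(X_i)\sum_{j\ne i}w_{ij}\big(f(X_j)-f(X_i)\big).$$
Replace the increment of $f$ by its linear part in $\mathbb R^d$, with error $O(h^{1+\theta})$. Writing $\mathbf b_i=\frac1{n-1}\sum_{j\ne i}w_{ij}(X_j-X_i)/h$, we get
$$\sup_f|\mu_n\Gamma(f,\rho)|\le Ch^\beta\,\frac1n\sum_i|\mathbf b_i|+Ch^{\beta+\theta}\mu_n1 .$$

By (7), replacing $w_{ij}$ by $\bar w(X_i,X_j)$ changes $\mathbf b_i$ by $O(N^{-1/2})$ in $L^1$. Given $X_i$, the resulting average has variance $O(1/N)$. Its conditional mean is $O(h^\theta)$ on $M_2$ by (4), and is bounded on the remaining set, which has probability $O(h)$. Thus $\mathbb E|\mathbf b_i|\le C(N^{-1/2}+h^\theta)$. Since $\Gamma(\rho)\le Ch^{2\beta}$, we conclude that
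$$\mathbb E\sup_f\big|Z\big(\Gamma(f)-\Gamma(\hat f)\big)\big|\le C\big(h^\beta N^{-1/2}+h^{2\theta}\big).\tag{13}$$

The function $\Gamma(\hat f)-\phi_J$ is $O(h^\beta)$ and is a polynomial of bounded degree on each product of two cells of $\mathcal Q(h)$. By Lemma 1 and Proposition 3 it contributes at most $C(h^\beta N^{-1/2}+\epsilon)$. As $h^\beta N^{-1/2}\le Cv$, (12) and (13) prove the theorem for $\lambda\ne1$.

*Step 3: cancellation for $\lambda=1$.* Apply Lemma 1 at scale $h$ to the functional $\phi\mapsto Z\phi-\nu(\ell\phi)$. By Proposition 3,
$$\mathbb E\sup_f|Z\Gamma(\hat f)-\nu(\ell\Gamma(\hat f))|\le C/N.$$
On a cell of $\mathcal Q(h)$, the function $\ell\Gamma(\hat f)$ depends linearly on the restrictions of $\Gamma(\hat f)$ to $O(1)$ products of cells. It therefore ranges in a space of bounded dimension.

Since $\gamma=0$, (5) shows that $\ell\Gamma(\hat f)=\ell\Gamma(f)+O(h^\beta)=O(h^\theta)$ on cells contained in $M_3$. It is bounded on the other $O(h^{1-m})$ cells. Lemma 1 for $\nu$, with $\sigma=C\sqrt{h^m/n}$, gives
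$$\mathbb E\sup_f|\nu(\ell\Gamma(\hat f))|\le Ch^\theta N^{-1/2}.$$
Add (13) and use $h^\theta N^{-1/2}\le h^{2\theta}+1/N$. □

We call the pair $(\alpha,m)$ *critical* if $m$ is even and $\beta=m/2$.

**Theorem 3 (Fluctuations, lower bound).** *If $\lambda\ne1$ and $(\alpha,m)$ is not critical, then*
$$\mathbb E\sup_f|Z\Gamma(f)|\ge cv-C\epsilon.$$
*In the critical case this holds with $n_*^{-1/2}$ in place of $v$.*

**Proof:** Let $\Lambda\delta_*\le\delta\le\bar\delta$, where $\Lambda$ is a large constant and $\bar\delta$ a small one. In particular $n_*\delta^m\ge1$. For $Q\in\mathcal B(\delta)$ put $\phi=\Gamma(f_0,\varphi_Q)$. We claim that
$$\mathbb E|Z\phi|\ge c\sqrt{\delta^m/n_*}-C\epsilon\,\delta^m.\tag{14}$$

We use two elementary facts about a random variable $Y$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}$. If $\mathbb P(Y\ne0)\le1/2$, then $\operatorname{Var}Y\ge\frac12\mathbb EY^2$.

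By (1) and (5), $|\ell\phi|\ge c-C\Lambda^{-\theta}\ge c/2$ on $Q'$. Also $\ell\phi$ is bounded and supported on a set of probability at most $C\delta^m\le1/2$. Hence $\operatorname{Var}\ell\phi(X_1)\asymp\delta^m$.

If $\lambda\ne0$, then $\nu(\ell\phi)$ has variance of order $\delta^m/n$. Its fourth moment is at most
$$C(\delta^{2m}n^{-2}+\delta^mn^{-3})\le C(\delta^m/n)^2.$$
Now (14) follows from Proposition 3.

If $\lambda=0$, then $\mu_n\phi$ is a U-statistic with $W=\frac12k_h\phi$ and $W_1=\frac12\ell\phi$. By Cauchy–Schwarz, $\mathbb E[W^2\mid X_1]\ge ch^{-m}W_1^2$. So $\operatorname{Var}W\asymp\delta^mh^{-m}$, and (11) gives $\mathbb E(Z\phi)^2\asymp\delta^m/n_*$. Appendix B shows that
$$\mathbb E(Z\phi)^4\le C(\delta^m/n_*)^2,\tag{15}$$
and (14) follows again.

By Lemma 2 and (14),
$$\mathbb E\sup_f|Z\Gamma(f)|\ge cn_*^{-1/2}\delta^{\beta-m/2}-C\epsilon\,\delta^\beta.$$
Take $\delta=\Lambda\delta_*$ if $\beta<m/2$, and $\delta=\bar\delta$ if $\beta\ge m/2$. If $\beta=m/2$ and $m$ is odd, then $\alpha$ is not an integer. In that case we sum over all dyadic $\delta\in[\Lambda\delta_*,\bar\delta]$, which produces the logarithm. □

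We can now state the main theorem. By homogeneity, the error
$$\mathcal E=s^{-2}\sup_{f\in\mathcal F_\alpha(s)}\big|S_{\lambda,h,n}(f)-c_\lambda S_\gamma(f)\big|$$
does not depend on $s$. Put $\bar{\mathcal E}=\mathbb E\,\mathcal E$ if $\lambda=0$, and $\bar{\mathcal E}=\mathbb E[\mathcal E\mathbf 1_\Omega]$ otherwise. We restrict to $\Omega$ because negative powers of the degrees need not be integrable.

**Theorem 4 (Main theorem).** *Let $\alpha>1$ and $\lambda\in\mathbb R$. Let Assumption 1 hold, let $(n,h)$ be admissible, and set*
$$r=h^\kappa+\frac{\mathbf 1_{\lambda\ne0}}{nh^m}+\mathbf 1_{\lambda\ne1}\,v.$$

1. *We have $\bar{\mathcal E}\le Cr$.*
2. *Under Assumption 2, $\bar{\mathcal E}\ge cr$ if $(\alpha,m)$ is not critical. In the critical case this holds with the logarithm deleted from $v$.*
3. *If $nh^m\ge A_0\log n$, then for all $t\ge1$,*
$$\mathbb P\big(|\mathcal E-\bar{\mathcal E}|>C\sqrt{t/n}\big)\le2e^{-t}+n^{-3}.$$
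*Along any such sequence $h(n)$, almost surely $\mathcal E=\bar{\mathcal E}+O(\sqrt{\log n/n})$.*

**Proof:** Let $\mathcal E^G=\sup_f|\mu_n\Gamma(f)-c_\lambda S_\gamma(f)|$ and $\Sigma=\mathbb E\sup_f|Z\Gamma(f)|$. By Jensen's inequality and the triangle inequality,
$$\max\{B,\Sigma/2\}\le\mathbb E\,\mathcal E^G\le B+\Sigma.$$
Theorems 1–3 give parts 1 and 2 for $\mathbb E\,\mathcal E^G$. The term $-C\epsilon$ of Theorem 3 is absorbed because $B\ge c\epsilon$.

For $\lambda=0$ we have $\mathcal E^G=\mathcal E$. For $\lambda\ne0$, the two agree on $\Omega$. Moreover $\mathcal E^G\le C$, because $\mu_n1\le C\sup_ttG(t)$. By (3), $|\bar{\mathcal E}-\mathbb E\,\mathcal E^G|\le Cn^{-3}$, which is negligible against $r\ge1/n$.

For part 3 we take $G$ with compact support also when $\lambda=0$, equal to $1$ on $[D_1/2,2D_2]$. In that case $\mathcal E\le Ch^{-m}\le Cn$. So for every $\lambda$ we have $\mathcal E=\mathcal E^G$ on $\Omega$ and $|\bar{\mathcal E}-\mathbb E\,\mathcal E^G|\le Cn^{-2}$.

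We show that $\mathcal E^G$ has bounded differences $C/n$. Let $|\phi|\le1$ and delete one point $x$ from an arbitrary configuration, keeping all normalizing factors. Let $d_i'$ be the new degrees. The terms of $\mu_n\phi$ that involve $x$ total at most $Cn^{-1}\sup_ttG(t)$. The other terms change by at most
$$\frac Cn\sum_id_i'\,|G(d_i)-G(d_i')|.$$
A summand vanishes unless $|X_i-x|\le Rh$ and $d_i'\le\max\operatorname{supp}G$. In that case it is $O(1/N)$.

Cover $B(x,Rh)$ by $O(1)$ sets, within each of which $k_h\ge ch^{-m}$. If such a set contains $l$ of the remaining points, each of them has $d_i'\ge c(l-1)/N$. Hence only $O(N)$ summands are nonzero, and the total change is $O(1/n)$. The same bound follows for replacing a point.

McDiarmid's inequality [16] states that a function of $n$ independent variables with differences at most $C/n$ deviates from its mean by more than $u$ with probability at most $2e^{-2nu^2/C^2}$. Together with (3), this gives the tail bound. The almost sure statement follows from the Borel–Cantelli lemma with $t=2\log n$. □

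In particular, $\mathcal E\to0$ almost surely whenever $h\to0$ and $nh^m/\log n\to\infty$. In [12] this condition gave convergence only for a single $C^3$ function.

The condition $\alpha>1$ cannot be relaxed. The functions $f_\omega$ from the proof of Theorem 1 have bounded Lipschitz norm and satisfy $S_\gamma(f_\omega)\ge c$. Yet on any fixed graph, $S_{\lambda,h,n}(f_\omega)\to0$ as $\omega\to\infty$.

**Corollary 1 (Best bandwidth).** *Let $\beta\ne m/2$ and $\bar\beta=\min\{\beta,m/2\}$. Up to constants, $r$ is minimized over admissible bandwidths as follows.*

1. *If $\lambda\ne0$, take $h=n^{-1/(m+\kappa)}$. Then*
$$r\asymp n^{-\kappa/(m+\kappa)}+\mathbf 1_{\lambda\ne1}n^{-1/2}.$$
2. *If $\lambda=0$, take*
$$h=n^{-1/(m+2\kappa-2\bar\beta)}\ \text{ for }\bar\beta\le\kappa,\qquad h=n^{-2\bar\beta/(m(\kappa+\bar\beta))}\ \text{ for }\bar\beta>\kappa.$$
*Then $r\asymp h^\kappa$.*

**Proof:** We have $v=h^{\bar\beta}N^{-1/2}$ for $N\ge1$ and $v=(n^2h^m)^{-\bar\beta/m}$ for $N\le1$. In the first case of the corollary, $n^{-1/2}\le v\le n^{-1/2}+h^\kappa+1/N$, so we balance $h^\kappa$ against $1/N$. In the second, $v$ is non-increasing in $h$, and we solve $h^\kappa=v$. □

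For $\lambda\ne0$ and $m>\kappa$, the choice $h=n^{-1/(m+\kappa)}$ in Theorem 4 gives $\mathcal E=O(n^{-\kappa/(m+\kappa)})$ almost surely, also when $\beta=m/2$. Under Assumption 2 this is almost surely the exact order. For $\lambda=0$ and $\bar\beta>\kappa$, the best bandwidth has $nh^m\to0$. Most vertices are then isolated, although the energy of smooth functions is approximated better than on any connected neighborhood graph of this family.

For rough densities no other method can improve the rate. Let $p_0=1/\operatorname{vol}M$, and let $\mathcal P$ be the class of densities with $\|p-p_0\|_\beta\le p_0/2$.

**Theorem 5 (Minimax bound).** *Let $1<\alpha\le2$ and $\lambda\ne1$. Let $\hat S(f)$ be any estimator, which may use the sample, the manifold and the whole function $f$. For large $n$,*
$$\sup_{p\in\mathcal P}\mathbb E_p\sup_f|\hat S(f)-c_\lambda S_\gamma(f)|\ge c\big(n^{-2\beta/(2\beta+m)}+n^{-1/2}\big).$$

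The proof is in Appendix C. Our upper bounds are uniform over $\mathcal P$. By Corollary 1, the graph functional attains this minimax rate whenever $\beta\ne m/2$ and $\kappa=2\beta$. (For $\lambda\ne0$ we set it to zero outside $\Omega$.) The condition $\kappa=2\beta$ holds for $\alpha\le2$ on closed manifolds, and for $\alpha\le3/2$ on manifolds with boundary.

We have not determined the exact order at the values of $\lambda$ excluded by Assumption 2, the power of the logarithm in the critical case, or the behavior of the normalized functional for $nh^m\ll\log n$.

## Appendix: The boundary layer, a fourth moment, and the minimax bound

**A. Proof of (9).** We have
$$\bar\mu\Gamma(f)-c_\lambda S_\gamma(f)=\frac12\int\big(A\Gamma(f)-2c_\lambda p^{\gamma-1}|\nabla f|^2\big)\,dP.$$
Since $p\in C^2$, (2) gives $p_h=C_1p+O(h^2)$ on $M_1$. On $M_2$, expand $A\Gamma(f)$ using (2). The terms of order $h$ are odd in $z$ and integrate to zero, so $M_2$ contributes $O(h^2)$.

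A point $x\notin M_2$ lies at distance $th$, with $0\le t\le4R$, along the inward normal geodesic from some $x'\in\partial M$. In these coordinates $dV=h(1+O(h))\,dt\,dx'$. After dilation by $1/h$ about $x'$, the manifold converges to a half-space. Hence $p_h(x)\to C_1p(x')q(t)$. Since $\nabla f(x')$ is the inward unit normal,
$$A\Gamma(f)(x)\to C_1^{-2\lambda}p(x')^{\gamma-1}\int_{z_m>-t}\frac{K(z)z_m^2}{(q(t)q(t+z_m))^\lambda}\,dz.$$
Both limits hold by dominated convergence, because the radially monotone function $K$ is continuous almost everywhere. Also $2c_\lambda p^{\gamma-1}|\nabla f|^2(x)\to C_2C_1^{-2\lambda}p(x')^{\gamma-1}$. Dominated convergence in $(t,x')$ now gives (9). □

**B. Proof of (15).** Write $Z\phi=\binom n2^{-1}\sum_e\xi_e$, where $e=\{i,j\}$ and $\xi_e=W(X_i,X_j)-\mathbb EW$. Let $I_e$ be the indicator that $W(X_i,X_j)\ne0$. Then
$$|\xi_e|\le Ch^{-m}(I_e+\mathbb EI_e),\qquad\mathbb E[I_e\mid X_i]\le Ch^m,\qquad\mathbb EI_e\le C\delta^mh^m.$$
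Expand the fourth power and consider the multigraph formed by the four edges.

If one edge is disjoint from the other three, the expectation vanishes. If there are two components with two edges each, the expectation is a product of two nonnegative covariances. These terms contribute at most $3(\mathbb E(Z\phi)^2)^2$ in total.

Otherwise the multigraph is connected and has $j+1$ vertices, where $1\le j\le4$. Choose a spanning tree, bound the factors $I_e+\mathbb EI_e$ of the other edges by $2$, and integrate out leaves until one edge remains. This bounds the expectation by $Ch^{-4m}\delta^mh^{jm}$. There are $O(n^{j+1})$ such terms, so together they contribute at most
$$Cn^{-7}h^{-4m}\delta^m(N+N^4)\le C\delta^mn_*^{-3}\le C(\delta^m/n_*)^2.$$
The last step uses $n_*\delta^m\ge1$. □

**C. Proof of Theorem 5.** Let $n^{-1/(2\beta+m)}\le\delta\le\bar\delta$. For $Q\in\mathcal B(\delta)$, take a nonnegative bump at scale $\delta$ supported in $Q'$. Subtract a bump with the same $dV$-integral supported in $\{\delta<|y-y_Q|<2\delta\}$, and call the result $\psi_Q$. We can arrange that $|\psi_Q|\le C$, $|\nabla\psi_Q|\le C/\delta$ and $\int_{Q'}\psi_Q\,dV\ge c\delta^m$.

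For $\tau\in\{\pm1\}^{\mathcal B(\delta)}$ set
$$p_\tau=p_0+\eta\sum_Q\tau_Q\psi_Q,\qquad\eta=c'(n\delta^m)^{-1/2}\le c'\delta^\beta.$$
For small $c'$, all $p_\tau$ lie in $\mathcal P$. If $\tau$ and $\tau'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is at most $Cn\eta^2\delta^m\le1/2$. Under this condition, Assouad's lemma [19, Theorem 2.12] states that every estimator of $\tau$ has, for some $\tau$, an expected Hamming error of at least $c|\mathcal B(\delta)|$.

The integral $\int\langle\nabla f_0,\nabla\varphi_Q\rangle p_\tau^\gamma\,dV$ depends only on $\tau_Q$. Since $\gamma\ne0$, (1) shows that its two values differ by at least $c\eta\delta^m$. Let $S^\tau$ be $c_\lambda S_\gamma$ for the density $p_\tau$. Lemma 2 gives
$$\sup_f|S^\tau(f)-S^{\tau'}(f)|\ge c\eta\,\delta^{\beta+m}\,\#\{Q:\tau_Q\ne\tau_Q'\}.$$
Estimate $\tau$ by the index of the $S^\tau$ closest to $\hat S$ in this supremum distance. By the triangle inequality, the maximal risk of $\hat S$ is at least
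$$c\eta\delta^\beta=cc'\,n^{-1/2}\delta^{\beta-m/2}.$$
The choices $\delta=n^{-1/(2\beta+m)}$ and $\delta=\bar\delta$ give the two terms. □
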